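\documentclass[10pt]{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{Counting Repetitions shows that Warping Paths have distinct Costs almost everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning under dynamic time warping has to cope with ties between warping paths. Jain and Schultz proved that, for squared error local costs, the pairs of time series admitting a tie form a set of measure zero. Their proof rests on a matrix calculus for warping paths and on the theorem that a non-zero polynomial in several variables vanishes only on a null set. We give a proof of a few lines that needs neither. A warping path is determined by how often it repeats each element of the two time series. Hence, in a suitable single coordinate, the cost difference of two paths is a quadratic whose leading coefficient is a non-zero integer. It has at most two roots, and one application of Fubini's theorem completes the proof in every dimension.
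\end{abstract}

\section{Introduction}

\subsection{Dynamic time warping}

Dynamic time warping (DTW) \cite{Sakoe1978} compares two time series after repeating some of their elements so that both have the same length. A warping path records which elements end up facing each other, and its cost adds up their squared distances. The paths of least cost are called optimal.

\subsection{The problem of ties}

Methods for averaging and clustering time series read their update directions off optimal warping paths \cite{Petitjean2011,Schultz2018}. If two paths tie, the update may be ambiguous. Jain and Schultz \cite{Jain2017} showed that this is exceptional: for almost every pair of time series, all warping paths, optimal or not, have different costs.

\subsection{From somewhere to almost everywhere}

The proof in \cite{Jain2017}, which is the only published one that we know, has two parts. The first shows that the cost difference of two paths is a non-zero quadratic form, so that the two costs differ somewhere. The second passes from ``somewhere'' to ``almost everywhere'' by means of the following \emph{zero-set theorem} \cite{Caron2005}: the zeros of a non-zero real polynomial on $\R^N$ form a set of Lebesgue measure zero. The usual proof of this theorem is an induction on $N$. It freezes all variables but one and uses the induction hypothesis to discard the lines on which the polynomial vanishes identically.

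\subsection{Contributions}

We prove the theorem of Jain and Schultz (Theorem~\ref{thm:main} below) for all lengths and all dimensions without the zero-set theorem. The proof starts from the following observation:
\begin{quote}\em
Two different warping paths use some element a different number of times.
\end{quote}
If we vary one coordinate of this element, then the cost difference has at most two zeros, whatever the values of the other coordinates. There are no exceptional lines to discard. We need no matrices, no induction, no change of variables, and no reduction from multivariate to univariate time series.

The ingredients have precedents. The repetition counts are the diagonal entries of the valence matrices in \cite{Jain2017,Schultz2018}. Describing an alignment by repeated elements is standard \cite{Jain2018,Kuszmaul2019}. So is counting the zeros of a polynomial along parallel lines, as in Moshkovitz's proof of the Schwartz--Zippel lemma \cite{Moshkovitz2010}. What we add is that the valences alone tell warping paths apart, so that lines parallel to a coordinate axis always suffice.

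\section{Background}

This section fixes the notation, which follows \cite{Jain2017}, and states the one theorem of measure theory that we use.

\subsection{Time Series and Warping Paths}

Fix integers $d,m,n \geq 1$, and let $\cF = \R^d$ carry the Euclidean norm. We compare \emph{time series} $x = (x_1,\ldots,x_m) \in \cF^m$ and $y = (y_1,\ldots,y_n) \in \cF^n$.

A \emph{warping path} is a sequence $p = ((i_1,j_1),\ldots,(i_L,j_L))$ that leads from $(1,1)$ to $(m,n)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. The set $\cP_{m,n}$ of warping paths is finite, since $L < m+n$. The \emph{cost} of $p$ is
\[
C_p(x,y) = \sum_{l=1}^{L} \norm{x_{i_l} - y_{j_l}}^2,
\]
and $p$ is \emph{optimal} for $(x,y)$ if no path in $\cP_{m,n}$ costs less. The \emph{valences}
\[
v_p(i) = \#\{l : i_l = i\}, \qquad \overline{v}_p(j) = \#\{l : j_l = j\}
\]
tell how often $p$ uses the elements $x_i$ and $y_j$.

\subsection{Measure-Theoretic Concepts}

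We write $\mu$ for Lebesgue measure on the Borel sets of $\R^N$ and $\lambda$ for Lebesgue measure on $\R$. A statement holds \emph{almost everywhere} if it holds outside some set of measure zero. Single out any one coordinate $t$ of $\R^N$ and collect the others in $u \in \R^{N-1}$. Fubini's theorem for sets \cite[\S\S\,35--36]{Halmos1950} says that every Borel set $\cZ \subseteq \R^N$ satisfies
\begin{equation}\label{eq:fubini}
\mu(\cZ) = \int_{\R^{N-1}} \lambda\bigl(\{t \in \R : (t,u) \in \cZ\}\bigr)\,du .
\end{equation}

\section{Results}

We state the theorem and its consequence for optimal paths, and then compare the new proof with the earlier one. The proof is given in full in Appendix~\ref{app:main} and does not depend on this comparison.

\medskip

Identify $\cX = \cF^m \times \cF^n$ with $\R^N$, where $N = d(m+n)$. The pairs that admit a tie form the \emph{multi-path set}
\[
\cN_{\cX} = \bigcup_{\substack{p,q \in \cP_{m,n}\\ p \neq q}} \cZ_{p,q},
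\qquad\text{where}\qquad
\cZ_{p,q} = \{(x,y) \in \cX : C_p(x,y) = C_q(x,y)\}.
\]

\begin{theorem}[Jain and Schultz \cite{Jain2017}, Theorem 1]\label{thm:main}
For all $d,m,n \geq 1$, we have $\mu(\cN_{\cX}) = 0$.
\end{theorem}

Outside $\cN_{\cX}$ the finitely many costs are pairwise different, so exactly one of them is smallest.

\begin{corollary}[\cite{Jain2017}, Corollary 2]
Almost every pair $(x,y) \in \cX$ has exactly one optimal warping path.
\end{corollary}

\subsection{Discussion}

\subsubsection{Comparison with the Earlier Proof}

For $d=1$, Jain and Schultz use embedding matrices to write $C_p - C_q$ as the quadratic form of a symmetric block matrix. They observe that its off-diagonal blocks are non-zero. They then diagonalize the matrix, apply the zero-set theorem, and carry the null set back by a change-of-variables inequality. The case $d>1$ is sketched separately.

A fair comparison should allow an evident shortcut in this argument. If the point $(i,j)$ lies on exactly one of the two paths, then the product of the first coordinates of $x_i$ and $y_j$ has coefficient $\pm 2$ in $C_p - C_q$, and the zero-set theorem applies directly. This version is brief, but it leaves the whole passage to ``almost everywhere'' to the cited theorem. To make it self-contained, one can proceed in either of two ways:
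\begin{itemize}
\itemsep0em
\item Vary the first coordinate $t$ of $x_i$. The mixed term contributes to the coefficient of $t$, which depends on the frozen variables and can vanish. A second null-set argument is needed for the lines on which it does.
\item Choose a direction in which the quadratic form is non-zero and count zeros along it, as in \cite{Moshkovitz2010}. This calls for a linear change of coordinates and for the invariance of null sets under that change.
\end{itemize}
Our proof uses a square term in place of a mixed term. In the language of \cite{Jain2017}, it reads the diagonal blocks, which are displayed there but play no role in the argument. Finding the square term takes only the remark that a sorted list is determined by its multiplicities. Its coefficient is a constant and its direction is a coordinate axis, so neither additional step arises.

\subsubsection{Other Local Costs}

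Varying a single element also works for costs that are not polynomials. The next statement is a by-product and is not needed for Theorem~\ref{thm:main}. It covers, for example, the local costs $\norm{x_i-y_j}^r$ for all real $r>1$.

\begin{proposition}\label{prop:convex}
Let $\gamma : \cF \times \cF \to \R$ be continuous and strictly convex in each argument separately. Then Theorem~\ref{thm:main} remains true for the costs $C_p(x,y) = \sum_{l=1}^L \gamma(x_{i_l}, y_{j_l})$.
\end{proposition}

\subsubsection{Comments}

Two univariate examples mark the limits of the argument.

\begin{remark}
The square term exists because warping paths are monotone. The index sets $\{(1,1),(2,2)\}$ and $\{(1,2),(2,1)\}$, of which the second is not monotone, have the same valences. Their squared error costs differ by $-2(x_1-x_2)(y_1-y_2)$, and this expression vanishes on entire lines in each coordinate direction.
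\end{remark}

\begin{remark}
Convexity alone is not enough in Proposition~\ref{prop:convex}. Take $\gamma(s,t) = |s-t|$, $m=n=3$, and
\[
p = ((1,1),(1,2),(1,3),(2,3),(3,3)), \qquad q = ((1,1),(2,1),(3,1),(3,2),(3,3)).
\]
If $y_2 < x_1 < y_3 < x_2$ and $y_2 < x_3 < y_1 < x_2$, then the three inner points of either path contribute $x_2 - y_2$ in total. Thus $p$ and $q$ tie on a non-empty open set.
\end{remark}

\section{Conclusion}

The theorem of Jain and Schultz follows from three facts: a sorted list is determined by its multiplicities, a quadratic equation has at most two solutions, and a Borel set with finite sections along a coordinate axis has measure zero. The first fact selects the coordinate to which the other two are applied.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The index lists $i_1 \leq \cdots \leq i_L$ and $j_1 \leq \cdots \leq j_L$ of a warping path are sorted, and a sorted list is determined by how often each value occurs in it. Two warping paths $p \neq q$ therefore differ in some valence. Since $x$ and $y$ play symmetric roles, we may assume that
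\[
a = v_p(i) - v_q(i) \neq 0 \qquad\text{for some } i.
\]

Let $t$ be the first coordinate of $x_i$, and fix all other coordinates of $(x,y)$ arbitrarily. Each summand $\norm{x_i - y_j}^2$ with this index $i$ is a monic quadratic in $t$, and the remaining summands of $C_p$ and $C_q$ are constant. Hence
\[
C_p(x,y) - C_q(x,y) = a\,t^2 + b\,t + c
\]
with $b$ and $c$ independent of $t$. This vanishes for at most two values of $t$. The set $\cZ_{p,q}$ is closed, so \eqref{eq:fubini} applies and gives $\mu(\cZ_{p,q}) = 0$. As $\cN_{\cX}$ is a finite union of such sets, $\mu(\cN_{\cX}) = 0$. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}

Let $p \neq q$ be warping paths, and let $(i,j)$ be the last point of their longest common initial segment. This point is not $(m,n)$, for otherwise $p=q$. Both paths therefore continue, and they do so by different steps, at least one of which is not $(1,1)$. After exchanging $p$ with $q$ and the roles of $x$ and $y$ if necessary, we may assume that $p$ takes the step $(0,1)$.

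Then $q$ raises its first index and never uses $x_i$ again, whereas $p$ goes on to pair $x_i$ with $y_{j+1},\ldots,y_{j+k}$, and with no further element, for some $k \geq 1$. The common initial segment cancels, so
\[
C_p(x,y) - C_q(x,y) = \sum_{s=1}^{k} \gamma(x_i, y_{j+s}) + \text{terms that do not involve } x_i .
\]
With all other coordinates fixed, this is a strictly convex function of the first coordinate of $x_i$, and hence has at most two zeros. The set $\cZ_{p,q}$ is closed because $\gamma$ is continuous. By \eqref{eq:fubini} it has measure zero, and so has the finite union $\cN_{\cX}$. \qed

\end{document}
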